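\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1.}\ }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}
\title{\itshape Exact tests on the components of mixture densities with unknown weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test whether $n$ independent observations are all mixtures of the same $M$ unknown densities, when the mixing weights are unknown and may change with each observation. We describe all the tests whose rejection probability is exactly $\alpha$ on this null hypothesis. They are built from the parities of permutations of $M+1$ observations, and for $M=1$ they are the classical permutation tests. Their level stays exact under any dependence between the hidden labels. We then prove that exactness costs nothing in rate. Suppose that the data form $G$ groups of $m\ge2$ i.i.d.\ variables on $[0,1]$, with bounded densities of known Besov regularity $s$. We construct a randomized, exact and unbiased test which detects that the densities are at root mean square distance of order $(n/\sqrt G)^{-2s/(4s+1)}$ from every linear space of dimension $M$. No test of level $\alpha$ has a better rate. Here $M$ is fixed, $G>M$ is arbitrary, and neither the weights nor the components need to be well conditioned.
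\end{abstract}

\section{Introduction}

\subsection{Mixture model with unknown mixing weights}

In a mixture with varying weights, the $i$-th observation has density $\sum_{u=1}^M\omega_u(i)p_u$. When the weights are known, linear inversion gives access to the components (Maiboroda \cite{Ma}). Autin and Pouet \cite{AP} used it to test whether two samples have the same components. Under an eigenvalue condition on the weights they obtained the separation rate $n^{-2s/(4s+1)}$, which Butucea and Tribouley \cite{BT} had found for $M=1$.

Section 4 of \cite{AP} leaves two problems open. The first is to find a rule, and its performance, when the weights are estimated, random or only roughly known. The second is to choose the threshold. The bootstrap threshold in their application gave first type errors of at most $0.5\%$ for a nominal $10\%$. Their examples from image analysis and finance raise a third difficulty, since neighbouring pixels or dates have dependent labels.

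For $M=1$ the choice of a threshold has a classical solution. Permutation tests are exact, they are the only exact tests (Lehmann and Stein \cite{LS}), and they attain minimax rates (Kim, Balakrishnan and Wasserman \cite{KBW}; see also \cite{FLR}). For $M\ge2$ the observations are not exchangeable under the null hypothesis, and this theory does not apply.

Several works deal with unknown weights by other means. Milhaud et al.\ \cite{MPSV} compare two-component mixtures in which one component is known. Kasahara and Shimotsu \cite{KS} and Kwon and Mbakop \cite{KM} bound the number of components from below by the rank of a matrix or an operator, with thresholds taken from limit laws or concentration inequalities. Cai, Ke and Turner \cite{CKT} find the detection boundary of the hypothesis $M=1$ for many groups of multinomial data, with a test of asymptotic level. Rank hypotheses have singular points, where limit laws change. Sturma, Drton and Leung \cite{SDL} obtain asymptotic validity near such points with incomplete U-statistics. On a finite alphabet, McCormack \cite{Mc} shows that polynomial hypotheses have nontrivial unbiased tests, and studies the sample size needed for their existence.

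We extend the three properties of permutation tests to every $M$. The starting point is the following fact.
\begin{quote}
If $M+1$ independent real variables are mixtures of the same $M$ densities, then the permutation which sorts them is even with probability exactly $1/2$, whatever the weights and the components.
\end{quote}
Theorem \ref{th:char} shows that the antisymmetry behind this fact accounts for all exact tests. Theorems \ref{th:up} and \ref{th:low} show that, for grouped data with bounded and smooth densities, an exact test attains the minimax rate, even with two observations per group. The main tool is Proposition \ref{pr:cal}. It calibrates a U-statistic on a finite alphabet exactly, with constants that depend neither on the size of the alphabet nor on the degeneracy of the statistic. To our knowledge, no exact test was previously known to attain a nonparametric minimax rate for this problem with $M\ge2$.

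Some ingredients are borrowed. The calibration is a nonparametric counterpart of the constructions of similar tests in exponential families by Wijsman \cite{Wi} and Linnik \cite{Li}. Normalizing a polynomial by all its derivatives follows H\"ormander \cite{Ho}. Kong \cite{Ko} used a product of two independent determinants as an unbiased estimator. Ratios of elementary symmetric functions measure the distance to low rank in \cite{DRVW}, and Schur--Weyl duality is used to test the rank of a quantum state in \cite{OW}. The lower bound follows Ingster's method \cite{IS}.

Section \ref{s:test} contains the main results. Section \ref{s:appl} applies them to the two-sample problem of \cite{AP}, with weights that may be wrong. Section \ref{s:open} lists open questions. The proofs are in Section \ref{s:proofs} and in the Appendix.

\subsection{Spline framework}

Write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean, Frobenius or $L_2[0,1]$ norm, and $\dist$ the associated distance. The constants $c,C>0$ may change from line to line.

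Fix $s>0$ and $R>1$, and put $\ell=\lfloor s\rfloor+1$. Let $\mathcal F^s(R)$ be the set of densities on $[0,1]$ which are bounded by $R$ and whose $L_2$ modulus of smoothness of order $\ell$ at step $t$ is at most $Rt^s$ for all $t>0$. This is the usual condition defining the Besov space $B^s_{2,\infty}$.

Let $B$ be the cardinal B-spline of order $\ell$, with support $[0,\ell]$. For an integer $J\ge1$, put $D=J+\ell-1$ and $b_x(t)=B(Jt-x+\ell)$ for $x\in[D]$. On $[0,1]$ these functions are nonnegative, their sum is $1$, and $\int b_x\le \ell/D$. Let $P_D$ be the orthogonal projection on their span, and let $\mathcal Tf=(\sqrt D\int fb_x)_{x\in[D]}$. The stability of B-splines and Jackson's inequality \cite[Chapters 5 and 7]{DL} give, with constants depending only on $s$,
\begin{equation}\label{spline}
\|\mathcal Tf\|\ge c\|P_Df\|\quad(f\in L_2),\qquad
\|f-P_Df\|\le CRD^{-s}\quad(f\in\mathcal F^s(R)).
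\end{equation}

\subsection{Mathematical description of the testing problem}

All the samples are pooled. We observe independent variables $X_1,\dots,X_n$ in $[0,1]$ with densities $f=(f_1,\dots,f_n)$. Fix $M\ge1$, put $k=M+1$, and assume $n\ge k$. The null hypothesis is the set $\Theta_0$ of all $f$ of the form
\[
f_i=\sum_{u=1}^M\omega_u(i)p_u,\qquad \omega_u(i)\ge0,\qquad \sum_{u=1}^M\omega_u(i)=1 .
\]
The weights and the densities $p_u$ are arbitrary. A test is a measurable function $\Delta$ of the data with values in $[0,1]$, which gives the probability of rejecting.

\begin{definition}
A test is exact at level $\alpha$ if $\E_f\Delta=\alpha$ for every $f\in\Theta_0$.
\end{definition}

\begin{remark}\label{rk:dep}
The weights may be $0$ or $1$. Suppose that hidden labels $\kappa(1),\dots,\kappa(n)\in[M]$ have any joint law and that, given the labels, the $X_i$ are independent with densities $p_{\kappa(i)}$. By conditioning, an exact test still rejects with probability $\alpha$. This covers hidden Markov chains and fields with $M$ states.
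\end{remark}

\noindent\underline{The minimax setting}

\noindent We measure departures from the null hypothesis by
\[
\rho(f)^2=\inf_{\dim \mathcal V\le M}\ \frac1n\sum_{i=1}^n\dist(f_i,\mathcal V)^2,
\]
where $\mathcal V$ ranges over the linear subspaces of $L_2$. This choice is discussed in Section \ref{s:disc}.

For the minimax results, $[n]$ is divided into $G\ge k$ known groups of size $m\ge2$, such as the departments of a firm. We call $f$ \emph{grouped} if $f_i$ depends only on the group of $i$. Put
\[
r_n=(n/\sqrt G)^{-\frac{2s}{4s+1}},\qquad
\Theta_1(C)=\{f\in\mathcal F^s(R)^n:\ f\text{ is grouped},\ \rho(f)\ge Cr_n\}.
\]
The error probabilities $\alpha,\beta>0$ are fixed, with $\alpha+\beta<1$.

\medskip
\noindent\underline{Hypothesis on the scores}

\noindent The test uses vectors $w_1,\dots,w_n\in\R^G$, called scores, which the statistician chooses. They take the place of the unknown weights. We only ask for a normalization.
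\begin{itemize}
\item[HYP-1] $G\le n$, $\ \frac1n\sum_iw_iw_i^*\preceq I_G$, and $\|w_i\|^2\le G$ for all $i$.
\end{itemize}
The \emph{group scores} are $w_i=\sqrt G\,e_g$ for $i$ in group $g$, where $(e_g)$ is the canonical basis. They satisfy HYP-1.

\section{Nonparametric test procedure}\label{s:test}

\subsection{Description of all exact tests}

A function of $x_1,\dots,x_n$ is \emph{alternating in} $S\subset[n]$ if exchanging two variables with indices in $S$ changes its sign.

\begin{theorem}\label{th:char}
For a test $\Delta$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $\Delta$ is exact at level $\alpha$.
\item[(ii)] $\Delta=\alpha+\sum_{|S|=M+1}\varphi_S$ almost everywhere, where each $\varphi_S$ is bounded, measurable and alternating in $S$.
\item[(iii)] $\E_f\Delta=\alpha$ whenever $f_1,\dots,f_n$ span a space of dimension at most $M$.
\end{enumerate}
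\end{theorem}

For $M=1$, (ii) says that the average of $\Delta$ over all permutations of the data is $\alpha$. This is the definition of a permutation test.

\begin{corollary}\label{co:par}
Fix disjoint blocks of $M+1$ indices. Under the null hypothesis, the signs of the permutations which sort the blocks are independent and uniform on $\{-1,1\}$. They are independent of the sorted blocks.
\end{corollary}

Any statistic can thus be calibrated by redrawing these signs. Our optimal test uses overlapping sets of $M+1$ observations, and needs a different calibration.

\subsection{Definition of the test procedure}

\noindent\underline{Discretization}

\noindent Draw symbols $\xi_i\in[D]$ independently, with $\mathbb P(\xi_i=x\mid X_i)=b_x(X_i)$. Put $\A=[n]\times[D]$, $Z_{ix}=\mathbf 1\{\xi_i=x\}$ and $\pi=\E Z$, so that $\pi_{ix}=\int f_ib_x$. The rows of an array $z\in\R^{\A}$ are denoted by $z_i$. For $S\subset\A$, write $z^S=\prod_{a\in S}z_a$ and $\partial_S=\prod_{a\in S}\partial/\partial z_a$.

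A \emph{U-polynomial} is a polynomial $U(z)=\sum_Sc_Sz^S$ in which each $S$ has at most one element in each row. We write $U=\sum_{I\subset[n]}U_I$, where $U_I$ collects the monomials whose set of rows is $I$. Then $U(Z)$ is a U-statistic with kernels $U_I$, and $\E U_I(Z)=U_I(\pi)$.

\medskip
\noindent\underline{The statistic}

\noindent Split $[n]$ into two sets $H_1,H_2$. Let $\wedge^kA$ denote the matrix of the $k\times k$ minors of $A$. Define
\begin{equation}\label{stat}
A_h(z)=\frac{2\sqrt D}{n}\sum_{i\in H_h}w_iz_i^*\quad(h=1,2),\qquad
U(z)=\langle\wedge^kA_1(z),\wedge^kA_2(z)\rangle .
\end{equation}
By the Cauchy--Binet formula,
\begin{equation}\label{CB}
U(z)=\Big(\frac{4D}{n^2}\Big)^{k}\sum_{\substack{I\subset H_1,\ I'\subset H_2\\|I|=|I'|=k}}
\det\big(\langle w_i,w_{i'}\rangle\big)_{I\times I'}\,
\det\big(\langle z_i,z_{i'}\rangle\big)_{I\times I'} .
\end{equation}
So $U$ is a U-polynomial of degree at most $2k$.

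\medskip
\noindent\underline{The calibration}

\noindent Let $U$ be any nonconstant U-polynomial of degree at most $d$, and let $\nu\ge1$ be an integer. For $\zeta\subset\A$ and $z\in[0,1]^\A$, put
\[
N_\zeta(z)=\sum_{T\subset\A:\ T\cup\zeta\ne\emptyset}z^T\big(\partial_T\partial_\zeta U(z)\big)^2,
\qquad W(z)=\sum_{\zeta\subset\A}N_\zeta(z)^\nu .
\]
The term $N_\emptyset(Z)$ is a jackknife measure of variance. The other terms measure the effect of inserting new observations. Since some derivative of $U$ is a nonzero constant, $W>0$.

Let $\eta=\min(\alpha,\beta)/5$ and $\gamma=\lceil\log_2(1/\eta)\rceil$. For $t\ge1$, put
\[
V=U^{2\nu}+t^{2\nu}W,\qquad y=UV^{-\frac1{2\nu}},\qquad
Q=V^{-\frac1{2\nu}}\Big(\frac{1+y}2\Big)^{\gamma}.
\]
Then $|y|<1$ and $Q>0$. Let $Z^{-I}$ be the array $Z$ with the rows in $I$ replaced by zero. The test is
\begin{equation}\label{test}
\Delta_U=\alpha+\frac{1-\alpha}{1+\eta}\sum_{I\subset[n]}U_I(Z)\,Q(Z^{-I}).
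\end{equation}
Each kernel is multiplied by a positive function of the other observations. If $U=0$ we set $\Delta_U=\alpha$. Averaging over the symbols given the data turns $\Delta_U$ into a function of the $X_i$ with the same expectation.

\subsection{Properties of the test statistic}

The next two propositions hold for any independent symbols $\xi_i\in[D]$. The main point of the first is that (\ref{test}) lies in $[0,1]$ for every value of the data.

\begin{proposition}[Exact calibration]\label{pr:cal}
There are $t$ and $C$, depending only on $d,\nu,\alpha,\beta$, such that every nonconstant U-polynomial of degree at most $d$ satisfies:
\begin{enumerate}
\item[(a)] $0\le\Delta_U\le1$;
\item[(b)] $\E\Delta_U=\alpha+\frac{1-\alpha}{1+\eta}\sum_IU_I(\pi)\,\E Q(Z^{-I})$;
\item[(c)] $\E\Delta_U\ge1-\beta$ whenever $U(\pi)\ge C\,W(\pi)^{1/(2\nu)}$.
\end{enumerate}
\end{proposition}

We use this value of $t$ from now on.

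\begin{proposition}\label{pr:det}
Let $U$ be given by (\ref{stat}) under HYP-1, and put $\varepsilon=\sqrt{GD}/n$. Assume that $\max_a\pi_a\le L/D$ and $nD\varepsilon^\nu\le L$. There are $c,C$, depending only on $M,\nu,L$, with the following property. Let $F$ be a $G\times D$ matrix, at distance $\varrho$ from the matrices of rank at most $M$. If $\varrho^2\ge\varepsilon$ and $\|A_h(\pi)-F\|\le c\varrho$ for $h=1,2$, then
\[
U(\pi)>0\qquad\text{and}\qquad W(\pi)^{\frac1{2\nu}}\le C\,\frac{\sqrt\varepsilon}{\varrho}\,U(\pi).
\]
\end{proposition}

The $M$ leading singular values of $F$ do not appear in this bound. This is why no conditioning assumption will be needed.

\subsection{Minimax performance of the test procedure}

Take
\begin{equation}\label{tune}
J=\big\lceil(n/\sqrt G)^{\frac2{4s+1}}\big\rceil,\qquad \nu=\lceil4+1/s\rceil,\qquad d=2k .
\end{equation}
Let $\Delta^*$ be the test (\ref{test}) built on (\ref{stat}) with the group scores, where $H_1$ contains half of each group. If $m$ is odd, one observation per group is first discarded. This test does not depend on $R$.

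\begin{theorem}[Upper bound]\label{th:up}
There is $C=C(M,s,R,\alpha,\beta)$ such that, for all $G\ge M+1$ and $m\ge2$:
\begin{enumerate}
\item[(a)] $\E_f\Delta^*=\alpha$ for every $f\in\Theta_0$;
\item[(b)] $\E_f\Delta^*\ge\alpha$ for every grouped $f$;
\item[(c)] $\E_f\Delta^*\ge1-\beta$ for every $f\in\Theta_1(C)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound]\label{th:low}
There is $c=c(M,s,R,\alpha,\beta)>0$ with the following property. For all $G\ge M+1$ and $m\ge2$, there is a grouped $f^0\in\Theta_0\cap\mathcal F^s(R)^n$ such that every test with $\E_{f^0}\Delta\le\alpha$ satisfies
\[
\inf_{f\in\Theta_1(c)}\E_f\Delta<1-\beta .
\]
This remains true if the alternatives are restricted to mixtures of $M+1$ components.
\end{theorem}

Hence $r_n$ is the minimax rate of separation, both among all tests of level at most $\alpha$ and among exact tests.

\subsection{Discussion about the rate and the separation}\label{s:disc}

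For bounded $G$ the rate is $n^{-2s/(4s+1)}$, as in \cite{AP,BT}. For $m=2$ there are $n/2$ unknown weight vectors, and the rate is $n^{-s/(4s+1)}$.

The separation $\rho$ only sees the linear span of the densities. For $M\le2$, square integrable densities satisfy $\rho(f)=0$ if and only if $f\in\Theta_0$. Indeed, finitely many densities in a space of dimension two lie on a segment whose ends are two of them. For $M\ge3$ there are $f\notin\Theta_0$ with $\rho(f)=0$, because nonnegative rank can exceed rank \cite{CR}. By Theorem \ref{th:char}, every exact test has power exactly $\alpha$ against them. Any notion of separation for exact tests must therefore vanish where $\rho$ does.

\section{Application to estimated or misspecified weights}\label{s:appl}

We now drop the groups, so that each observation may have its own density. For scores satisfying HYP-1, define $r_n$ as before, and put
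\[
\bar f_g=\frac1n\sum_{i=1}^nw_{ig}f_i,\qquad
\rho_w(f)^2=\inf_{\dim\mathcal V\le M}\sum_{g=1}^G\dist(\bar f_g,\mathcal V)^2 .
\]
Assign each index to $H_1$ or $H_2$ by an independent fair coin. Let $\Delta^w$ be the test defined by (\ref{stat}), (\ref{test}) and (\ref{tune}), with $\beta/2$ in place of $\beta$.

\begin{theorem}\label{th:scores}
Under HYP-1, the test $\Delta^w$ is exact at level $\alpha$. There is $C=C(M,s,R,\alpha,\beta)$ such that its power is at least $1-\beta$ at every $f\in\mathcal F^s(R)^n$ with $\rho_w(f)\ge C(r_n+\sqrt{G/n})$.
\end{theorem}

Consider the model of \cite{AP} on $[0,1]$, with $n\ge2M$. The indices form two samples $\mathcal I$ and $\mathcal I'$. We have $f_i=\sum_u\omega_u(i)p_u$ on $\mathcal I$ and $f_i=\sum_u\omega_u(i)q_u$ on $\mathcal I'$. The statistician only has working weights $\tilde\omega(i)$, which are arbitrary probability vectors. Take $G=2M$, with $w_i=(\tilde\omega(i),0)$ on $\mathcal I$ and $w_i=(0,\tilde\omega(i))$ on $\mathcal I'$. Put
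\[
\Gamma=\frac1n\sum_{i\in\mathcal I}\tilde\omega(i)\omega(i)^*,\qquad
\Gamma'=\frac1n\sum_{i\in\mathcal I'}\tilde\omega(i)\omega(i)^*,
\]
\[
\delta(p,q)^2=\inf_{\dim\mathcal V\le M}\sum_{u=1}^M\big(\dist(p_u,\mathcal V)^2+\dist(q_u,\mathcal V)^2\big).
\]

\begin{corollary}\label{co:two}
If $p_u=q_u$ for all $u$, then $\Delta^w$ rejects with probability exactly $\alpha$, whatever the true and the working weights. Suppose instead that all the components belong to $\mathcal F^s(R)$ and that the singular values of $\Gamma$ and $\Gamma'$ are at least $K>0$. Then the power is at least $1-\beta$ as soon as
\[
\delta(p,q)\ge CK^{-1}n^{-\frac{2s}{4s+1}},\qquad C=C(M,s,R,\alpha,\beta).
\]
\end{corollary}

For $\tilde\omega=\omega$, the condition on $\Gamma,\Gamma'$ is the eigenvalue condition of \cite{AP}, up to normalization. So errors in the weights never affect the level. The rate of \cite{AP} is kept, against changes of the span of the components, even if these errors do not tend to zero, provided that $K$ stays bounded below.

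The working weights may be estimated from covariates or from other data, and the labels may be dependent. It is enough that, given this information and the labels, the observations be independent and follow the components that their labels designate. The corollary then applies conditionally, with $\omega(i)$ the indicator vector of the label.

\section{Open questions}\label{s:open}

Our results concern rates, and our constants are large. For fixed $M$ the test (\ref{test}) needs polynomially many operations, but we do not propose it as a practical rule. Three questions remain.
\begin{itemize}
\item Can a test which only redraws the signs of Corollary \ref{co:par} attain $r_n$ uniformly, including for nearly dependent components?
\item What is the price of adaptation to $s$ among exact tests?
\item How do the optimal constants depend on $M$, and does exactness change them?
\end{itemize}

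\section{Proofs of main results}\label{s:proofs}

The lemmas are stated and proved in the Appendix. We identify an array $Z\in\{0,1\}^\A$ with the set of its nonzero positions. For a real function $\Phi$ on $\{0,1\}^\A$ and $T\subset Z$, put
\[
\nabla_T\Phi(Z)=\sum_{S\subset T}(-1)^{|S|}\Phi(Z\setminus S),\qquad
|\Phi|_Z^2=\sum_{T\subset Z,\ |T|\le d}\big(\nabla_T\Phi(Z)\big)^2 .
\]
Then $|\cdot|_Z$ is a seminorm, and
\begin{equation}\label{inv}
\Phi(Z\setminus S)=\sum_{T\subset S}(-1)^{|T|}\nabla_T\Phi(Z)\qquad(S\subset Z).
\end{equation}
If $\Phi$ is a multi-affine polynomial, that is, affine in each variable, then $\nabla_T\Phi(Z)=\partial_T\Phi(Z)$.

\subsection{Proofs of Propositions and Corollaries}

\pf{Proposition \ref{pr:cal}}
Statement (b) holds because $U_I(Z)$ and $Z^{-I}$ are independent.

For (a), fix $Z\in\{0,1\}^\A$. Until $t$ is chosen, constants depend only on $d,\nu,\gamma$, and not on $t\ge1$. We have
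\[
|U|_Z^2=U(Z)^2+N_\emptyset(Z)\le2V(Z)^{1/\nu}.
\]
So Lemmas \ref{le:alg}(a) and \ref{le:W}(a) give $|V|_Z\le CV(Z)$.

Let $a\in Z$ and $Z'=Z\setminus\{a\}$. Then $U(Z)=U(Z')+\partial_aU(Z')$, and $(\partial_aU(Z'))^{2\nu}\le W(Z')$. With Lemma \ref{le:W}(b), this gives $V(Z)\le(4^\nu+5^\nu)V(Z')$. By iteration, $V(Z\setminus T)\ge cV(Z)$ for $|T|\le d$.

Lemma \ref{le:alg}(b) now gives $|V^{-1/(2\nu)}|_Z\le CV(Z)^{-1/(2\nu)}$. By Lemma \ref{le:alg}(a), $|y|_Z\le C$ and
\[
|Q|_Z\le C_1V(Z)^{-1/(2\nu)} .
\]
Let $\Psi(Z)=\sum_{S\subset Z}c_SQ(Z\setminus S)$. For the observed array this is the sum in (\ref{test}). Since $\sum_{T\subset S\subset Z}c_S=\partial_TU(Z)$, formula (\ref{inv}) gives
\[
\Psi(Z)=\sum_{T\subset Z,\ |T|\le d}(-1)^{|T|}\,\partial_TU(Z)\,\nabla_TQ(Z).
\]
The term $T=\emptyset$ is $UQ=y((1+y)/2)^\gamma$, which lies in $[-\eta,1]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{key}
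|\Psi(Z)-U(Z)Q(Z)|\le N_\emptyset(Z)^{1/2}|Q|_Z\le C_1\Big(\frac{W(Z)}{V(Z)}\Big)^{\frac1{2\nu}}\le\frac{C_1}t .
\end{equation}
Choose $t=\max(1,C_1/\eta)$. Then $-2\eta\le\Psi\le1+\eta$, which proves (a) because $2\eta\le\alpha$.

For (c), choose $C_2$ so large that $U(Z)\ge C_2W(Z)^{1/(2\nu)}$ implies $y((1+y)/2)^\gamma\ge1-\eta$. On this event (\ref{key}) gives $\Psi\ge1-2\eta$, hence $\Delta_U\ge1-3\eta$. By Lemma \ref{le:mom} and Markov's inequality, with probability at least $1-2\eta$,
\[
|U(Z)-U(\pi)|\le\eta^{-1/2}W(\pi)^{\frac1{2\nu}}\qquad\text{and}\qquad W(Z)\le C\eta^{-1}W(\pi).
\]
If the constant in (c) is large enough, these two inequalities imply the previous event. Thus $\E\Delta_U\ge1-5\eta\ge1-\beta$. \qed

\pf{Proposition \ref{pr:det}}
For a pair $Y=(Y_1,Y_2)$ of $G\times D$ matrices, put $P(Y)=\langle\wedge^kY_1,\wedge^kY_2\rangle$. This polynomial is multi-affine in the $2GD$ entries. Write $(A_1(z),A_2(z))=\sum_az_aE_a$ and $Y^0=\sum_a\pi_aE_a$. One component of the pair $E_a$ is zero and the other has rank at most one. By HYP-1, $\|E_a\|\le2\varepsilon$, and for every $Y$,
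\begin{equation}\label{frame}
\sum_a\pi_a\langle E_a,Y\rangle^2\le\frac LD\,\frac{4D}{n^2}\sum_{h}\sum_{i\in H_h}\|Y_h^*w_i\|^2\le\tau\|Y\|^2,\qquad \tau=\frac{4L}n .
\end{equation}

\emph{Step 1: comparison with Gaussian noise.} Let $\Xi$ be a pair of matrices with independent standard Gaussian entries. Let $v$ be a multi-affine polynomial on pairs, and $v^{(j)}$ the tensor of its derivatives of order $j$ at $Y^0$. The $j$-th tensor power of (\ref{frame}) gives
\[
\sum_{|T|=j}\pi^T\big(v^{(j)}[E_a:a\in T]\big)^2\le\frac{\tau^j}{j!}\|v^{(j)}\|^2 .
\]
Distinct square-free monomials in $\Xi$ are orthonormal. So the right-hand sides sum to $\E v(Y^0+\sqrt\tau\,\Xi)^2$ over $j\ge0$, and to the variance of this variable over $j\ge1$. Let $P_\zeta$ be the derivative of $P$ in the directions $E_a$, $a\in\zeta$. It is again multi-affine. By the chain rule,
\begin{equation}\label{comp}
N_\emptyset(\pi)\le\Var P(Y^0+\sqrt\tau\,\Xi),\qquad
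N_\zeta(\pi)\le\E P_\zeta(Y^0+\sqrt\tau\,\Xi)^2 .
\end{equation}

\emph{Step 2: mean and variance.} Put $\Lambda=\|\wedge^kF\|>0$. By Lemma \ref{le:min}(a), if $c\le1$ is small enough, then $U(\pi)=P(Y^0)\ge\Lambda^2/2$.

Let $Y$ be any pair with $\|Y_h-F\|\le(4k+1)\varrho$. Note that $\tau\sqrt{GD}=4L\varepsilon\le4L\varrho^2$. By Lemma \ref{le:min}, the independent vectors $\wedge^k(Y_h+\sqrt\tau\,\Xi_h)$ have means $\mu_h$ and covariances $\Sigma_h$ with $\|\mu_h\|\le C\Lambda$ and $\|\Sigma_h\|\le C\Lambda^2\varepsilon/\varrho^2$. The variance of their scalar product is $\mu_2^*\Sigma_1\mu_2+\mu_1^*\Sigma_2\mu_1+\operatorname{tr}(\Sigma_1\Sigma_2)$. Hence
\begin{equation}\label{gauss}
\Var P(Y+\sqrt\tau\,\Xi)\le C\Lambda^4\varepsilon/\varrho^2,\qquad \E P(Y+\sqrt\tau\,\Xi)^2\le C\Lambda^4 .
\end{equation}
In particular $N_\emptyset(\pi)\le C\Lambda^4\varepsilon/\varrho^2$.

\emph{Step 3: inserted observations.} Let $|\zeta|=j$ with $1\le j\le2k$; larger sets contribute nothing. A minor is affine along any direction of rank one. Therefore, with $\theta=\varrho/\varepsilon$ and for every pair $Y$,
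\[
P_\zeta(Y)=\theta^{-j}\sum_{\zeta'\subset\zeta}(-1)^{j-|\zeta'|}P\Big(Y+\theta\sum_{a\in\zeta'}E_a\Big).
\]
The shifts have norm at most $4k\varrho$. So (\ref{comp}) and (\ref{gauss}) give $N_\zeta(\pi)\le C\Lambda^4(\varepsilon/\varrho)^{2j}$. There are at most $(nD)^j$ sets $\zeta$ of size $j$. Since $nD\varepsilon^\nu\le L$ and $\varepsilon\le\varrho^2$,
\[
W(\pi)\le C\Lambda^{4\nu}\Big[\Big(\frac\varepsilon{\varrho^2}\Big)^\nu+\sum_{j=1}^{2k}(nD\varepsilon^\nu)^j\Big(\frac\varepsilon{\varrho^2}\Big)^{\nu j}\Big]
\le C\Lambda^{4\nu}\Big(\frac\varepsilon{\varrho^2}\Big)^\nu .
\]
Together with $U(\pi)\ge\Lambda^2/2$, this is the claim. \qed

\pf{Corollary \ref{co:par}}
Multiply a nonempty product of the signs by a bounded function of the sorted blocks. Outside ties, the result is alternating in one of the blocks. It has mean zero by formula (\ref{alt}) below. So the conditional law of the signs, given the sorted blocks, is uniform. \qed

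\pf{Corollary \ref{co:two}}
HYP-1 holds because $\|w_i\|\le1$. The class $\mathcal F^s(R)$ is convex, so it contains the $f_i$. We have $(\bar f_g)_{g\le2M}=(\Gamma p,\Gamma'q)$. Projecting on the orthogonal complement of any $\mathcal V$ gives $\rho_w(f)\ge K\delta(p,q)$. Finally $r_n+\sqrt{G/n}\le Cn^{-2s/(4s+1)}$ for $G=2M$. Apply Theorem \ref{th:scores}. \qed

\subsection{Proofs of Theorems}

\pf{Theorem \ref{th:char}}
If $\varphi_S$ is alternating in $S$ and $|S|=k$, averaging over the permutations of $S$ gives
\begin{equation}\label{alt}
\E_f\varphi_S=\frac1{k!}\int\varphi_S(x)\,\det\big(f_i(x_j)\big)_{i,j\in S}\prod_{i\notin S}f_i(x_i)\,dx .
\end{equation}
The determinant vanishes almost everywhere when the $f_i$, $i\in S$, are linearly dependent. So (ii) implies (iii). Clearly (iii) implies (i).

Assume (i) and put $\varphi=\Delta-\alpha$. The symmetric group $\mathfrak S_n$, and hence its group algebra, acts on functions by $(\sigma\varphi)(x)=\varphi(x_{\sigma(1)},\dots,x_{\sigma(n)})$. Fix densities $h_1,\dots,h_n$ and labellings $\kappa,\kappa':[n]\to[M]$. For positive numbers $t_{uj}$, the functions $p_u=\sum_jt_{uj}h_j$ are positive multiples of densities. By (i),
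\[
\int\varphi(x)\prod_{i=1}^np_{\kappa(i)}(x_i)\,dx=0 .
\]
The left-hand side is a polynomial in the $t_{uj}$, so all its coefficients vanish. The coefficient of $\prod_jt_{\kappa'(j)j}$ is
\[
\int\sum_{\sigma:\ \kappa'\circ\sigma=\kappa}(\sigma\varphi)(x)\prod_{j=1}^nh_j(x_j)\,dx .
\]
Since the $h_j$ are arbitrary, $\sum_\sigma\mathbf 1\{\kappa'\circ\sigma=\kappa\}\,\sigma\varphi=0$ almost everywhere.

We use two standard facts \cite[Lectures 4 and 6]{FH} about the irreducible representation of $\mathfrak S_n$ indexed by a partition $\mu$. By Schur--Weyl duality, it occurs in $(\R^M)^{\otimes n}$ if and only if $\mu$ has at most $M$ parts. By the branching rule, its restriction to $\mathfrak S_k$ contains the sign representation if and only if $\mu$ has at least $k$ parts.

Let $\chi_\mu$ be its character, and $\Pi_\mu=\frac{\chi_\mu(\mathrm{id})}{n!}\sum_\sigma\chi_\mu(\sigma)\sigma$ the associated central idempotent. The functions $\sigma\mapsto\mathbf 1\{\kappa'\circ\sigma=\kappa\}$ are the matrix coefficients of $(\R^M)^{\otimes n}$. By the first fact, their span contains $\chi_\mu$ whenever $\mu$ has at most $M$ parts. So $\Pi_\mu\varphi=0$ for these $\mu$. Hence $\varphi=\Pi\varphi$, where $\Pi$ is the sum of the $\Pi_\mu$ over the partitions with at least $k$ parts.

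For $|S|=k$, let $a_S$ be the signed sum of the permutations of $S$. Conjugation permutes the $a_S$, so $\sum_Sa_S\,\R[\mathfrak S_n]$ is a two-sided ideal. It is the sum of the simple blocks on which the $a_S$ do not vanish. By the second fact it contains $\Pi$. Write $\Pi=\sum_Sa_Sb_S$ with $b_S\in\R[\mathfrak S_n]$. Then (ii) holds with $\varphi_S=a_Sb_S\varphi$. \qed

\pf{Theorems \ref{th:up} and \ref{th:scores}}
In Theorem \ref{th:up} we may assume $m$ even. Discarding one observation per group keeps at least $2n/3$ of them and does not change $\rho(f)$ for grouped $f$.

\emph{Level.} If $f\in\Theta_0$, the vectors $\pi_i$ span a space of dimension at most $M$. So the second determinant in every term of (\ref{CB}) vanishes at $z=\pi$. By Proposition \ref{pr:cal}(b), the rejection probability is $\alpha$ for every split $(H_1,H_2)$.

\emph{Unbiasedness.} Take the group scores and a grouped $f$. The first determinant in (\ref{CB}) vanishes unless $I$ and $I'$ each have one element in each of the same $k$ groups. Order both sets by group, which does not change the product of the two determinants. The first is then $G^k$, and the second is a Gram determinant at $z=\pi$. So every $U_I(\pi)$ is nonnegative, and Proposition \ref{pr:cal}(b) gives Theorem \ref{th:up}(b).

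\emph{Power.} Let $f\in\mathcal F^s(R)^n$ and $\bar n=n/\sqrt G\ge\sqrt n$. By (\ref{tune}),
\[
D^{-s}\le r_n,\qquad \varepsilon=\sqrt D/\bar n\le Cr_n^2,\qquad nD\varepsilon^\nu\le C\,\bar n^{\,4-\frac{4s\nu}{4s+1}}\le C .
\]
Also $\pi_a\le R\ell/D$. So the assumptions on $L$ in Proposition \ref{pr:det} hold with $L=L(s,R)$.

Take $F=\frac{\sqrt D}n\sum_iw_i\pi_i^*$, whose row $g$ is $\mathcal T\bar f_g$. Its squared distance $\varrho^2$ to rank at most $M$ is the infimum, over subspaces of $\R^D$ of dimension at most $M$, of the sum of the squared distances of its rows to the subspace. By (\ref{spline}), $\mathcal T$ is a bijection from the spline space to $\R^D$ whose inverse has norm at most $1/c$. By HYP-1 and (\ref{spline}),
\[
\sum_g\|\bar f_g-P_D\bar f_g\|^2\le\frac1n\sum_i\|f_i-P_Df_i\|^2\le Cr_n^2 .
\]
Since $\mathcal T=\mathcal TP_D$, the triangle inequality gives
\begin{equation}\label{bias}
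\varrho\ge c\,(\rho_w(f)-Cr_n).
\end{equation}

In Theorem \ref{th:up}, $\rho_w(f)=\rho(f)$ and $A_1(\pi)=A_2(\pi)=F$. By (\ref{bias}), $\varrho/\sqrt\varepsilon$ is as large as we wish when $\rho(f)/r_n$ is large enough. Propositions \ref{pr:det} and \ref{pr:cal}(c) then give (c).

In Theorem \ref{th:scores}, $A_1(\pi)-F=F-A_2(\pi)=\frac{\sqrt D}n\sum_i\pm w_i\pi_i^*$, with independent uniform signs. The expected squared norm of this matrix is
\[
\frac D{n^2}\sum_i\|w_i\|^2\|\pi_i\|^2\le\frac{LG}n .
\]
By (\ref{bias}) and Markov's inequality, if the constant of the theorem is large enough, the split satisfies the condition of Proposition \ref{pr:det} with probability at least $1-\beta/2$. For such a split the power is at least $1-\beta/2$, as above. \qed

\pf{Theorem \ref{th:low}}
Let $p_1=1$. For $2\le u\le M$, let $p_u$ be $1$ plus a small fixed multiple of the Legendre polynomial of degree $u-1$ on $[0,1]$, so that $p_u\in\mathcal F^s(R)$. Let $\psi$ be a smooth function with support in $(0,1)$ and $\|\psi\|=1$, orthogonal to the polynomials of degree less than $M$. With $J$ as in (\ref{tune}) and $\sigma\in\{-1,1\}^J$, put
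\[
h_\sigma(x)=\sum_{j=1}^J\sigma_j\psi(Jx-j+1).
\]
Then $\|h_\sigma\|=1$, and $h_\sigma$ is orthogonal to the $p_u$. Its modulus of smoothness at step $t$ is at most $C\min(1,(Jt)^\ell)\le C(Jt)^s$. Let $a=c_0r_n$. Since $R>1$, the functions $1\pm ah_\sigma$ belong to $\mathcal F^s(R)$ when $c_0\le1$ is small.

Divide the groups into classes $0,\dots,M$, each with at least $G/(2k)$ groups. In class $u\ge1$ the density is always $p_u$. In class $0$ it is $1$ under $f^0$. Under the alternative, group $g$ of class $0$ has density $1+a\theta_gh_\sigma$, where all the $\theta_g$ and $\sigma_j$ are independent uniform signs. These alternatives are mixtures of the $M+1$ densities $1\pm ah_\sigma,p_2,\dots,p_M$.

\emph{Separation.} One of the two densities $1\pm ah_\sigma$, call it $p_0$, is used by at least $G/(4k)$ groups. Let $\dim\mathcal V\le M$. There is a unit vector $v$ orthogonal to $\mathcal V$ in the span of $h_\sigma,p_1,\dots,p_M$. It can be written $v=\sum_{u=0}^Mv_up_u$ with $\sum|v_u|\le C/a$. Hence
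\[
1=\sum_uv_u\langle v,p_u\rangle\le(C/a)\max_u\dist(p_u,\mathcal V).
\]
So $\rho(f)\ge c_1a$ for every alternative, with $c_1=c_1(M,s,R)$.

\emph{Second moment.} Let $\mathcal L$ be the likelihood ratio to $f^0$, averaged over the signs. Let $(\theta',\sigma')$ be an independent copy of the signs, and $S=\langle h_\sigma,h_{\sigma'}\rangle=J^{-1}\sum_j\sigma_j\sigma_j'$. With the product taken over class $0$,
\[
\E_{f^0}\mathcal L^2=\E\prod_g(1+a^2\theta_g\theta_g'S)^m\le\E\cosh(ma^2S)^G\le\E\exp(Gm^2a^4S^2/2).
\]
The variable $S$ is sub-Gaussian with variance parameter $1/J$, and $Gm^2a^4/J\le c_0^4$. So $\E_{f^0}\mathcal L^2\le(1-c_0^4)^{-1/2}$. The average power of $\Delta$ is at most $\alpha+(\E_{f^0}\mathcal L^2-1)^{1/2}$, which is less than $1-\beta$ for small $c_0$. Take $c=c_0c_1$. \qed

\section{Appendix}

\begin{lemma}\label{le:alg}
Fix $Z\in\{0,1\}^\A$.
\begin{enumerate}
\item[(a)] $|\Phi\Phi'|_Z\le3^{d/2}|\Phi|_Z|\Phi'|_Z$.
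\item[(b)] Let $K\ge1$ and $0<\theta<1$. Suppose that $\Phi>0$, that $|\Phi|_Z\le K\Phi(Z)$, and that $\Phi(Z\setminus T)\ge\Phi(Z)/K$ for $|T|\le d$. Then $|\Phi^{-\theta}|_Z\le C(d,K)\,\Phi(Z)^{-\theta}$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{le:alg}}
Iterating $\nabla_a(\Phi\Phi')=\Phi\nabla_a\Phi'+\Phi'\nabla_a\Phi-\nabla_a\Phi\nabla_a\Phi'$ gives
\begin{equation}\label{leib}
\nabla_T(\Phi\Phi')=\sum_{S\cup S'=T}(-1)^{|S\cap S'|}\,\nabla_S\Phi\,\nabla_{S'}\Phi' .
\end{equation}
This sum has at most $3^d$ terms, and each pair $(S,S')$ occurs for only one $T$. The Cauchy--Schwarz inequality gives (a).

For (b), normalize $\Phi(Z)=1$ and take $\Phi'=1/\Phi$. For $T\ne\emptyset$ the sum (\ref{leib}) is zero. By (\ref{inv}), its terms with $S'=T$ add up to $\Phi(Z\setminus T)\nabla_T\Phi'$. Therefore
\[
|\nabla_T\Phi'|\le K\sum_{S\cup S'=T,\ S'\ne T}|\nabla_S\Phi|\,|\nabla_{S'}\Phi'| .
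\]
The sums $m_j=\sum_{|T|\le j}(\nabla_T\Phi')^2$ thus satisfy $m_0=1$ and $m_j\le1+3^dK^4m_{j-1}$. This proves $|1/\Phi|_Z\le C/\Phi(Z)$. For $x>0$, the function $\Phi+x$ satisfies the assumptions with the same $K$. So $|1/(\Phi+x)|_Z\le C/(\Phi(Z)+x)$. We conclude with the identity $\Phi^{-\theta}=c_\theta\int_0^\infty x^{-\theta}(\Phi+x)^{-1}dx$, where $c_\theta>0$. \qed

In the next two lemmas $\zeta$ is implicit in the notation
\[
v_T(z)=z^T\partial_T\partial_\zeta U(z)\qquad(T\cup\zeta\ne\emptyset).
\]
These are U-polynomials of degree at most $d$. We have $N_\zeta=\sum_Tv_T^2$ on $\{0,1\}^\A$, and
\begin{equation}\label{dv}
\partial_Sv_T(z)=z^{T\setminus S}\,\partial_{S\cup T}\partial_\zeta U(z).
\end{equation}

\begin{lemma}\label{le:W}
For every $Z\in\{0,1\}^\A$:
\begin{enumerate}
\item[(a)] $|W|_Z\le C(d,\nu)\,W(Z)$;
\item[(b)] $W(Z)\le5^\nu W(Z\setminus\{a\})$ for every $a\in Z$.
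\end{enumerate}
\end{lemma}

\pf{Lemma \ref{le:W}}
For $S\subset Z$, (\ref{dv}) gives $\nabla_Sv_T(Z)=\mathbf 1\{T\subset Z\}\,\partial_{S\cup T}\partial_\zeta U(Z)$. A set of size at most $d$ is a union $S\cup T$ in at most $3^d$ ways. So $\sum_T|v_T|_Z^2\le3^dN_\zeta(Z)$. Lemma \ref{le:alg}(a) gives $|N_\zeta|_Z\le CN_\zeta(Z)$, and then $|N_\zeta^\nu|_Z\le CN_\zeta(Z)^\nu$. Summing over $\zeta$ proves (a).

Let $Z'=Z\setminus\{a\}$. If $a\in\zeta$, then $N_\zeta(Z)=N_\zeta(Z')$. Otherwise put $\zeta^+=\zeta\cup\{a\}$. For $T\subset Z'$,
\[
\partial_T\partial_\zeta U(Z)=\partial_T\partial_\zeta U(Z')+\partial_T\partial_{\zeta^+}U(Z'),\qquad
\partial_{T\cup\{a\}}\partial_\zeta U(Z)=\partial_T\partial_{\zeta^+}U(Z').
\]
Hence $N_\zeta(Z)\le2N_\zeta(Z')+3N_{\zeta^+}(Z')$. Use $(2x+3x')^\nu\le5^{\nu-1}(2x^\nu+3x'^\nu)$ and sum over $\zeta$ to get (b). \qed

\begin{lemma}\label{le:mom}
For the random array $Z$, we have $\Var U(Z)\le N_\emptyset(\pi)$ and $\E W(Z)\le C(d,\nu)\,W(\pi)$.
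\end{lemma}

\pf{Lemma \ref{le:mom}}
Expand $U(Z)=\sum_T\partial_TU(\pi)(Z-\pi)^T$. Terms with different sets of rows are orthogonal. For a fixed set of rows $I\ne\emptyset$, the covariance matrix of the monomials is
\[
\bigotimes_{i\in I}(\operatorname{diag}\pi_i-\pi_i\pi_i^*)\preceq\bigotimes_{i\in I}\operatorname{diag}\pi_i .
\]
This gives the first bound.

Next we show that every U-polynomial $v$ of degree at most $d$, with values in any Euclidean space, satisfies
\begin{equation}\label{ros}
\E\|v(Z)\|^{2\nu}\le C(d,\nu)\,\mathcal W(v),\qquad
\mathcal W(v)=\sum_{\zeta'}\Big(\sum_S\pi^S\|\partial_S\partial_{\zeta'}v(\pi)\|^2\Big)^\nu .
\end{equation}
This is clear for $d=0$, and we use induction on $d$. For $a=(i,x)$, let $v^a$ be $\partial_av$ with the rows $i,\dots,n$ frozen at their values in $\pi$. Then $v(Z)-v(\pi)=\sum_i\delta_i$, where the $\delta_i=\sum_x(Z_{ix}-\pi_{ix})v^{(i,x)}(Z)$ are martingale differences. The Burkholder--Rosenthal inequality in Hilbert space \cite[Theorem 4.1]{Pi} states that
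\[
\E\Big\|\sum_i\delta_i\Big\|^{2\nu}\le C(\nu)\Big[\E\Big(\sum_i\E(\|\delta_i\|^2\mid Z_1,\dots,Z_{i-1})\Big)^\nu+\sum_i\E\|\delta_i\|^{2\nu}\Big].
\]
With $v'=(\sqrt{\pi_a}\,v^a)_a$, the bracket is at most
\[
\E\|v'(Z)\|^{2\nu}+4^\nu\sum_a\E\|v^a(Z)\|^{2\nu}.
\]
The polynomials $v'$ and $v^a$ have degree at most $d-1$. Each derivative of $v^a$ at $\pi$ is either zero or the same derivative of $\partial_av$. Hence $\mathcal W(v')\le d^\nu\mathcal W(v)$ and $\sum_a\mathcal W(v^a)\le d\,\mathcal W(v)$. Since also $\|v(\pi)\|^{2\nu}\le\mathcal W(v)$, this proves (\ref{ros}).

Fix $\zeta$ and apply (\ref{ros}) to $v=(v_T)_T$, for which $\|v(Z)\|^2=N_\zeta(Z)$. Only sets $\zeta'$ disjoint from $\zeta$, and $S$ disjoint from $\zeta'$, contribute. Put $T'=(S\cup T)\setminus\zeta'$. By (\ref{dv}) and $\pi_a\le1$,
\[
\pi^S\big(\partial_S\partial_{\zeta'}v_T(\pi)\big)^2\le\pi^{T'}\big(\partial_{T'}\partial_{\zeta\cup\zeta'}U(\pi)\big)^2 .
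\]
Each $T'$ with a nonzero right-hand side comes from at most $3^d$ pairs $(S,T)$, and $T'\cup\zeta\cup\zeta'\supset T\cup\zeta\ne\emptyset$. Therefore
\[
\E N_\zeta(Z)^\nu\le C\sum_{\zeta''\supset\zeta}N_{\zeta''}(\pi)^\nu .
\]
Sum over $\zeta$. Each $\zeta''$ with $N_{\zeta''}\ne0$ has at most $2^d$ subsets. \qed

\begin{lemma}\label{le:min}
Let $F$ be a $G\times D$ matrix at distance $\varrho>0$ from the matrices of rank at most $M$, and let $\Lambda=\|\wedge^kF\|$. Suppose that $\|F'-F\|\le b\varrho$ and $0<\tau\sqrt{GD}\le b\varrho^2$. Let $\Xi$ be a $G\times D$ standard Gaussian matrix. Then, with $C=C(k,b)$:
\begin{enumerate}
\item[(a)] $\|\wedge^kF'-\wedge^kF\|\le C\Lambda\|F'-F\|/\varrho$;
\item[(b)] $\wedge^k(F'+\sqrt\tau\,\Xi)$ has mean $\wedge^kF'$, and its covariance matrix has Frobenius norm at most $C\Lambda^2\tau\sqrt{GD}/\varrho^2$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{le:min}}
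We first show that, for every matrix $A$ and every $l\le k$, there are linear maps $\mathcal M^A_{l,j}$ such that, for all $Y$,
\begin{equation}\label{exp}
\wedge^l(A+Y)=\wedge^lA+\sum_{j=1}^l\mathcal M^A_{l,j}(\wedge^jY),\qquad
\|\mathcal M^A_{l,j}\|_{\rm op}\le2^{l}\|\wedge^{l-j}A\| .
\end{equation}
Here $\wedge^0A=1$. Orthogonal changes of bases act orthogonally on minors. So we may take $A$ diagonal, with diagonal entries $a_i$. The minor of $A+Y$ with rows $I$ and columns $I'$ is then
\[
\sum_{S\subset I\cap I'}\pm a^S\det Y_{I\setminus S,\,I'\setminus S}.
\]
The terms with $|S|=l-j$ define $\mathcal M^A_{l,j}$, and there are at most $2^l$ of them. The Cauchy--Schwarz inequality and the identity $\sum_{|S|=l-j}(a^S)^2=\|\wedge^{l-j}A\|^2$ give the norm bound.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the squared singular values of $F$, so that $\varrho^2=\sum_{i>M}\lambda_i$. For $1\le l\le k$,
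\[
l\,\|\wedge^lF\|^2=\sum_{|S|=l-1}\lambda^S\sum_{i\notin S}\lambda_i\ge\varrho^2\|\wedge^{l-1}F\|^2 .
\]
Hence $\|\wedge^lF\|\le C\Lambda\varrho^{l-k}$ for $0\le l\le k$. Apply (\ref{exp}) with $A=F$ and $Y=F'-F$, and use $\|\wedge^jY\|\le\|Y\|^j$. This proves (a). It also gives $\|\wedge^lF'\|\le C\Lambda\varrho^{l-k}$ for $0\le l\le k$.

Now apply (\ref{exp}) with $A=F'$ and $Y=\sqrt\tau\,\Xi$. The minors of $\Xi$ of all orders $j\ge1$ are centred and uncorrelated, with variance $j!$. So the mean is $\wedge^kF'$, and the covariance matrix is
\[
\sum_{j=1}^kj!\,\tau^j\,\mathcal M^{F'}_{k,j}(\mathcal M^{F'}_{k,j})^* .
\]
The $j$-th term has rank at most $(GD)^j$ and operator norm at most $C\Lambda^2(\tau/\varrho^2)^j$. Its Frobenius norm is therefore at most $C\Lambda^2(\tau\sqrt{GD}/\varrho^2)^j$. Summing over $j$ proves (b). \qed

\end{document}
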